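# When Do Cycles Explain Chase Non-Termination? Aperiodic Single Rules and Guarded Rules with Negation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Acyclicity notions for existential rules guarantee that the chase halts by excluding dangerous cycles from a graph of positions. We ask whether an infinite chase is always caused by a cycle that can be followed repeatedly. First, we show that this fails for a single constant-free rule with two body atoms and one head atom, on a predicate of unrestricted arity. For every recursively enumerable set of forbidden binary words, we build such a rule whose coloured chains of nulls spell, in the limit, exactly the bi-infinite words avoiding that set. Its chase halts on all facts if and only if there is no such word, yet no dangerous cycle can be followed three times in a row. Second, we show that cycles do explain non-termination for skolemized constant-free guarded rules, even with nonmonotonic negation. For these rules, finiteness of all unblocked derivations and finiteness of all stable models, over all facts, are decidable in 2EXPTIME.

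## 1 INTRODUCTION

Existential rules express ontological knowledge on top of data. Unlike Datalog rules, they can state that an individual exists without naming it. A standard way to answer queries under such rules is the *chase*, which applies the rules until the data are saturated. Each application may introduce a new individual, called a *null*, so the chase may run forever.

Most sufficient conditions for termination are acyclicity notions. Baget, Garreau, Mugnier and Rocher [3] brought many of them into one framework. A graph records how nulls move between positions in rules, and termination follows when no suitable cycle passes through a position where a null is created. They then strengthened these notions by discarding cycles that no derivation can follow, because the unifiers along the cycle are incompatible or because negated atoms block it.

This raises the question of where the approach ends. Suppose that we knew exactly which cycles can be followed repeatedly. Would we then know whether the chase halts?

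**Paper contributions.** The answer is negative for a single rule with two body atoms, and positive for guarded rules, even with negation. All rules in this paper are constant-free.

*1. Plain existential rules.* We show that one rule of the form $p(\vec x)\wedge p(\vec y)\to\exists z\,p(z,\vec w)$, of suitable arity, can enforce any recursively enumerable family of forbidden binary patterns on its chains of nulls. The patterns are enforced in the limit, that is, on bi-infinite words (Theorem 1). The rule can moreover be chosen so that no dangerous cycle is ever followed three times in a row. In particular, we obtain an *aperiodic* rule: even its core chase fails to halt on some fact, although none of its dangerous cycles can be iterated. Termination remains undecidable on rules known to have no such iterable cycle.

*2. Guarded rules with nonmonotonic negation.* For skolemized guarded rules, we show that a derivation can be infinite without blocking itself exactly when some such derivation follows one dangerous cycle forever. We decide this property over all facts in 2EXPTIME. The same holds for the existence of an infinite stable model, which is 2EXPTIME-complete (Theorem 2). A rule with one body atom is guarded, so the two body atoms in the first result are necessary.

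Sections 4 and 5 treat the first issue and Section 6 the second. The longer proofs are in the appendix.

## 2 PRELIMINARIES

A *fact* is a finite set of atoms whose terms are constants. A *rule* $R$ has the form $B\to\exists\vec z\,H$, where the body $B$ and the head $H$ are non-empty finite sets of atoms whose terms are variables. The *frontier* $\vec x$ consists of the variables shared by $B$ and $H$. The other variables $\vec z$ of $H$ are *existential*.

An *application* $(R,h)$ maps the body variables to terms. It adds $h(H)$, with each existential variable replaced by a null that the application *creates*. This null is either a fresh term or, in the skolemized setting, the term $f^R_z(h(\vec x))$. A *derivation* from a fact $F$ is a finite or infinite sequence of distinct applications, each of which maps its body into $F$ and the atoms added before it. Its *result* is the union of $F$ and all added atoms.

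The *oblivious chase* proceeds in rounds, and each round performs all applications that have become possible. We also refer to the skolem, restricted and core chases. A set of rules is *$C$-finite* if the chase variant $C$ halts on every fact.

A model is *universal* if it maps homomorphically to every model. The core chase halts exactly when there is a finite universal model [11]. A set of rules is *bts* if it has a universal model of finite treewidth with every fact. The following inclusions are standard:
$$\text{oblivious-finite}\subset\text{skolem-finite}\subset\text{restricted-finite}\subset\text{core-finite}\subset\text{bts}.$$

We use the full *position graph* of [3]. Its nodes are the argument positions of the atoms in the rules. Each body position of a frontier variable has an edge to every head position of the same variable, and a *special* edge to every existential position of the same rule. A *transition* edge leads from the $i$-th position of a head atom to the $i$-th position of any body atom with the same predicate.

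**Definition 1 (Following a cycle)** A *dangerous cycle* is a non-empty walk, not necessarily simple, from an existential position back to itself. A derivation *follows* a walk if one can assign to each node of the walk an application in the derivation, of the rule containing that node, so that:

- the application does not change along an edge inside a rule;
- along a transition edge from a head atom $\alpha$ to a body atom $\alpha'$, the atom produced from $\alpha$ by the first application is the image of $\alpha'$ under the second.

Thus the term carried along the walk changes only at special edges.

**Example 1** The rule $p(x,y)\to\exists z\,p(y,z)$ has a dangerous cycle through the second positions of its two atoms. A derivation can follow it forever. The rule $p(x,y)\wedge q(y)\to\exists z\,p(y,z)$ has the same cycle, but no derivation follows it.

**Definition 2 (Chain, limit set)** A *chain* with labels $y^1,\dots,y^n$ is a sequence of nulls $t_0,\dots,t_n$ of a derivation such that an application creating $t_{i-1}$ maps the frontier variable $y^i$ to $t_i$. A *colouring* $\chi$ is a partial map from frontier variables to $\{0,1\}$. If all its labels are coloured, the chain *spells* $\chi(y^1)\cdots\chi(y^n)$.

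The *limit set* $X(R,\chi)$ of a rule $R$ consists of the words in $\{0,1\}^{\mathbb Z}$ all of whose finite factors are spelled by chains, in derivations from arbitrary facts.

A followed walk between existential positions yields a chain, by reading its special edges from last to first.

## 3 KNOWN RESULTS ON CYCLES AND TERMINATION

### 3.1 Conditions based on cycles

Sufficient conditions for termination go back to weak acyclicity [14] and are compared in [10]. Sequences of unifiers along a cycle, and their blocking by negation, were introduced in [3, 4]. Longer cycles of rules are examined in [21], and repeatable patterns are used to prove non-termination in [9].

Without negation, skolem-finiteness is decidable for guarded rules [6] and for sticky rules [7]. With stable negation, reasoning is decidable for guarded rules [17], and tree automata have been applied to programs with function symbols [13]. Section 6 uses these tree methods to study termination over all facts.

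### 3.2 Undecidability

Termination on all facts is undecidable for sets of rules [16, 18]. For the oblivious chase this holds with binary predicates [5]. For all four variants it holds within a class where query entailment is decidable [23].

These results do not answer our question. Undecidability is compatible with every infinite chase being caused by a repeatable cycle, since repeatability may itself be undecidable.

### 3.3 Aperiodicity in tilings and semigroups

Theorem 1 is an analogue, for one rule, of the realization of effective subshifts by tilings [19, 2, 12]. Its proof adapts the self-simulation method of Gács [15] and of Durand, Romashchenko and Shen [12] to word equations. It also uses Post's idea of running a deterministic computation in both directions [25]. Describing terms by equations between their paths is familiar from semi-unification [22].

The closest algebraic result is the infinite finitely presented semigroup satisfying $x^9=0$ of Ivanov-Pogodaev and Kanel-Belov [20]. Infinite-dimensional finitely presented nil algebras are constructed in the recent preprint [24]. We use neither result.

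## 4 RULES DEFINED BY WORD EQUATIONS

In this section we attach a rule to any finite set of word equations and describe its derivations. We write $\varepsilon$ for the empty word.

**Definition 3 (Thin word)** A *presentation* $\mathcal P$ is a finite set of equations $u=v$ between non-empty words over $\{a,b\}$. Two words are *congruent* if one is obtained from the other by repeatedly replacing a factor that is one side of an equation by the other side. A word is *thin* if its congruence class is finite.

Every factor of a thin word is thin.

**Definition 4 (Rule of a presentation)** Let $r\ge1$ bound the lengths of the sides in $\mathcal P$. Take a variable $y_u$ for each word $u$ with $|u|\le r+1$, and identify $y_u$ with $y_v$ for each equation $u=v$. For $u\in\{\varepsilon,a,b\}$, let $p\langle u\rangle=p\big((y_{uw})_{|w|\le r}\big)$, where the words $w$ are listed in a fixed order beginning with $\varepsilon$. Then
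$$R_{\mathcal P}:\qquad p\langle a\rangle\wedge p\langle b\rangle\;\to\;\exists y_\varepsilon\;p\langle\varepsilon\rangle .$$
Its frontier consists of the $y_u$ with $1\le|u|\le r$.

**Example 2** The equation $a=b$ gives $p(y,y_{aa},y_{ab})\wedge p(y,y_{ba},y_{bb})\to\exists y_\varepsilon\,p(y_\varepsilon,y,y)$. All words are thin, and the rule builds complete binary trees of every height.

A *closed tree* is a finite set $T\subseteq\{a,b\}^*$ that is closed under prefixes and under congruence. Its *height* is $0$ if it is empty, and otherwise one more than the length of its longest word. If $T$ is closed, so is $u^{-1}T=\{w\mid uw\in T\}$. The prefix closure of a finite congruence class is closed. Hence a word is thin exactly when it belongs to a closed tree.

We use closed trees as terms. Let
$$A(T)=p\big((w^{-1}T)_{|w|\le r}\big),\qquad K=\{A(T)\mid T\text{ closed}\}.$$

**Lemma 1** *The homomorphisms from the body of $R_{\mathcal P}$ to $K$ are exactly the maps $h_T:y_u\mapsto u^{-1}T$, for $T$ closed and non-empty. Extended by $y_\varepsilon\mapsto T$, the map $h_T$ sends the head to $A(T)$.*

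*Proof:* An equation $u=v$ gives $u^{-1}T=v^{-1}T$, so $h_T$ is well defined. It sends $p\langle u\rangle$ to $A(u^{-1}T)$.

Conversely, let $h$ map the body to $K$, and put $T=\{\varepsilon\}\cup a\,h(y_a)\cup b\,h(y_b)$. This set is finite and prefix-closed. An atom of $K$ is determined by its first argument, so $h(y_u)=u^{-1}T$ whenever $1\le|u|\le r+1$.

Consider a replacement of $u$ by $v$ in a word of $T$. If it does not involve the first letter, the new word is in $T$ because $h(y_a)$ and $h(y_b)$ are closed. Otherwise it is in $T$ because $u^{-1}T=h(y_u)=h(y_v)=v^{-1}T$. □

Given a derivation from a fact $F$, define a map $\tau$ on its terms as follows. Constants go to $\emptyset$. A null $t$ created by $h$ goes to
$$\tau(t)=\{\varepsilon\}\cup a\,\tau(h(y_a))\cup b\,\tau(h(y_b)).$$
The $p$-atoms of $F$ are sent to $A(\emptyset)$. By induction and Lemma 1, $\tau$ sends all $p$-atoms of the derivation to $K$. Moreover, whenever $h$ creates $t$, the tree $\tau(t)$ is closed and
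$$\tau(h(y_u))=u^{-1}\tau(t).\tag{1}$$

**Proposition 1** *Let $u_1,\dots,u_n$ be non-empty words of length at most $r$. Some derivation with $R_{\mathcal P}$ contains a chain with labels $y_{u_1},\dots,y_{u_n}$ iff $u_1\cdots u_n$ is thin.*

*Proof:* For such a chain, (1) gives $(u_1\cdots u_n)^{-1}\tau(t_0)=\tau(t_n)\ne\emptyset$. So $u_1\cdots u_n$ belongs to the closed tree $\tau(t_0)$.

Conversely, start from $\{A(\emptyset)\}$ and perform the applications $h_T$ by increasing height, naming $T$ the null created by $h_T$. If a closed tree $T$ contains $u_1\cdots u_n$, the nulls $(u_1\cdots u_i)^{-1}T$ form the required chain. □

Let $F_0=\{A(\emptyset),A(\{\varepsilon\})\}$, where $\emptyset$ and $\{\varepsilon\}$ are constants.

**Proposition 2** *If there are finitely many thin words, the oblivious chase with $R_{\mathcal P}$ halts on every fact, within a number of rounds that depends only on $\mathcal P$. In all cases, $K$ has an injective homomorphism to every universal model of $(F_0,R_{\mathcal P})$.*

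*Proof:* An application in round $n\ge2$ maps $y_a$ or $y_b$ to a null created in round $n-1$. So a null $t$ created in round $n$ has a tree $\tau(t)$ of height at least $n$. This proves the first claim.

Let $\mathcal U$ be a universal model. We define a homomorphism $g:K\to\mathcal U$ that fixes the two constants, by induction on height. If $T$ has height at least $2$, then $g\circ h_T$ maps the body to $\mathcal U$, and we let $g(T)$ be a witness for the head.

By Lemma 1, $K$ is a model, so there is a homomorphism $f:\mathcal U\to K$. We show by induction on height that $e=f\circ g$ is the identity. It fixes the constants. For any other $T$ we have $e(A(T))=A(e(T))$, hence $a^{-1}e(T)=a^{-1}T$ and $b^{-1}e(T)=b^{-1}T$. These two trees are not both empty, so $e(T)=T$. Therefore $g$ is injective. □

## 5 RULES WITHOUT REPEATABLE CYCLES

For a set $\mathcal F$ of non-empty binary words, let $X_{\mathcal F}$ be the set of words in $\{0,1\}^{\mathbb Z}$ that have no factor in $\mathcal F$.

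**Theorem 1** *From a machine enumerating $\mathcal F$, one can compute a colouring $\chi$ and a constant-free rule $R$ with two body atoms, one head atom, one existential variable and one predicate, whose arity depends on the machine, such that:*

1. *$X(R,\chi)=X_{\mathcal F}$;*
2. *no derivation, from any fact, follows a dangerous cycle three times in a row;*
3. *if $X_{\mathcal F}=\emptyset$, the oblivious chase halts on every fact, within a number of rounds independent of the fact;*
4. *if $X_{\mathcal F}\neq\emptyset$, some fact with two atoms has no universal model of finite treewidth with $R$.*

By Section 4, it suffices to control the thin words of a presentation. We first do this over a larger alphabet.

**Definition 5 (System)** A *system* of width $L$ has a finite set of *control letters*. A *cell* consists of a control letter and a *data* word in $\{0,1\}^L$. The system specifies a symmetric set $E$ of equations $cd=c'd'$ between pairs of cells, which leave the data of both cells unchanged, and a set $Z$ of *forbidden* pairs of cells.

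For a word $w$ of cells, $[w]$ is its congruence class under $E$. The word is *dead* if some word in $[w]$ has a factor in $Z$, and *alive* otherwise. Its *data* is the concatenation of the data of its cells.

Single cells are alive, and so are factors of alive words. The next proposition is the core of the construction.

**Proposition 3** *From a machine enumerating $\mathcal F$, one can compute a system of width $1$ such that:*

1. *every factor of a word of $X_{\mathcal F}$ is the data of an alive word;*
2. *for each $u\in\mathcal F$ there is $D$ such that no alive word has data $vuv'$ with $|v|,|v'|\ge D$;*
3. *no word $ww$ with $w$ non-empty is alive.*

In its proof, blocks of cells behave as the cells of a second system, blocks of these behave as the cells of a third system, and so on. Each level excludes more words of $\mathcal F$. The period of an alive square would shrink at every level, which is impossible.

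We then pass to two letters.

**Proposition 4** *From a system with cell set $\Gamma$ and no non-empty alive square, one can compute a presentation $\mathcal P$ and an injective map $\kappa:\Gamma\to\{a,b\}^\ell$, whose values begin with $bb$, such that:*

1. *$\kappa(w)$ is thin iff $w$ is alive, and then the classes of $\kappa(w)$ and $a\kappa(w)$ are $\kappa([w])$ and $a\kappa([w])$;*
2. *every thin word has the form $u\,\kappa(w)\,v$, with $w$ alive and $|u|,|v|<\ell$;*
3. *no word $uuu$ with $u$ non-empty is thin.*

*Proof of Theorem 1:* Apply Propositions 3 and 4, and take $R=R_{\mathcal P}$ with $r\ge\ell$. For each cell $c$, colour $y_{\kappa(c)}$ with the data bit of $c$. The class of $\kappa(c)$ is a singleton, so this variable is not identified with any other.

(1) By Propositions 1 and 4(1), the words spelled by chains are exactly the data of alive words. The two inclusions follow from Proposition 3(1) and 3(2).

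(2) Following a dangerous cycle three times gives a chain whose label sequence is a non-empty sequence repeated three times. By Proposition 1, some non-empty cube is thin. This contradicts Proposition 4(3).

(3) If alive words had unbounded length, compactness would give an element of $X(R,\chi)=X_{\mathcal F}$. So their length is bounded. By Proposition 4(2) there are finitely many thin words, and Proposition 2 applies.

(4) For each $i\ge1$, choose an alive word $w_i$ of length $i$, and let $T_i$ be the prefix closure of $\kappa([w_i])$. By Proposition 4(1), both $T_i$ and $\{\varepsilon\}\cup aT_i$ are closed. Hence $T_{i,j}=aT_i\cup T_j$ is closed, and the atom $A(T_{i,j})$ contains $T_{i,j}$, $T_i$ and $b^{-1}T_j$.

The trees $T_i$ and $b^{-1}T_j$ have pairwise distinct heights, and none contains the word $a$. The trees $T_{i,j}$ are pairwise distinct, and all contain $a$. So the Gaifman graph of $K$ contains a subdivision of the infinite complete bipartite graph. By Proposition 2, so does that of every universal model of $(F_0,R)$. □

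Taking $\mathcal F=\emptyset$ answers our initial question.

**Corollary 1** *Some constant-free rule with two body atoms and one head atom is not core-finite, although no derivation follows any of its dangerous cycles three times in a row.*

Next, let $\mathcal F$ consist of all non-empty cubes. Then $X(R,\chi)$ is non-empty and contains no periodic word. A finite labelled graph with a bi-infinite walk always has a periodic one. So no finite graph, however finely it refines the position graph, has exactly this limit set as the labels of its bi-infinite walks.

Finally, let $\mathcal F$ be $\{0,1\}$ if a given machine halts, and empty otherwise.

**Corollary 2** *Every class of rule sets between oblivious-finite and bts is undecidable on single constant-free rules with two body atoms and one head atom of unrestricted arity. This holds under the promise that no dangerous cycle can be followed three times in a row.*

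Proposition 3 also has an algebraic reading. For $\mathcal F=\emptyset$, consider the semigroup with zero defined by $E$ and by $cd=0$ for $cd\in Z$. It is finitely presented and infinite, and it satisfies $x^2=0$. This lowers the exponent $9$ of [20] to the least possible value.

## 6 GUARDED RULES WITH NONMONOTONIC NEGATION

We now consider rules $B^+\wedge\mathbf{not}\,B^-\to\exists\vec z\,H$, where each atom of $B^-$ is negated and uses only variables of $B^+$. As in [3], rules are skolemized. A rule is *guarded* if some atom of $B^+$, its *guard*, contains all variables of $B^+$. Derivations and the position graph are those of the positive parts.

**Definition 6 (Unblocked derivation)** A derivation is *unblocked* if no negated atom of any of its applications belongs to its result. It is *stable* if, in addition, it contains every application whose positive body is included in the result and whose negated atoms are all outside it.

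By the definition of the reduct, the stable models are exactly the results of stable derivations. Finiteness of all unblocked derivations is the property that self-blocking cycles are designed to establish in [3].

**Example 3** Consider the rules

- $R_1$: $n(x)\wedge\mathbf{not}\,l(x)\to\exists y\;e(x,y)\wedge n(y)\wedge l(y)$,
- $R_2$: $n(x)\wedge\mathbf{not}\,r(x)\to\exists y\;e(x,y)\wedge n(y)\wedge r(y)$,
- $R_3$: $e(x,y)\wedge\mathbf{not}\,f(y)\to f(y)$.

With $R_1$ alone, all unblocked derivations are finite. With $R_1$ and $R_2$, an unblocked derivation can alternate forever. If we add $R_3$, this derivation remains, but no stable model contains a null.

**Theorem 2** *Let $\mathcal R$ be a finite set of skolemized constant-free guarded rules with negation.*

1. *Some fact has an infinite unblocked derivation iff some fact has an unblocked derivation that follows one dangerous cycle forever. The same holds for stable derivations.*
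2. *Whether all unblocked derivations from all facts are finite is decidable in 2EXPTIME.*
3. *Whether all stable models of all facts are finite is 2EXPTIME-complete.*

With negation, adding atoms to a fact can make a derivation stop, so it is not enough to test the fact in which everything holds. The proof first reduces to facts with few constants. It then represents derivations by labelled trees and extracts the cycle from a regular tree.

## 7 CONCLUSION

For skolemized guarded rules, repeatable cycles account for all non-termination, even under stable negation, and their existence is decidable. One unguarded rule with two body atoms can already defeat this explanation, and such rules can impose any recursively enumerable set of forbidden binary patterns on their limit sets.

We have not proved a matching lower bound in Theorem 2(2). It also remains to find an aperiodic rule of small arity, and to determine which other classes of rules with negation share the behaviour of guarded rules.

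## Appendix

### Proof of Proposition 3

We first simulate one system by another. We then build an infinite tower of simulations.

**Checkers.** Let $S'$ be a system with control letters $\{0,1\}^m$ and width $NL$, where $N=2m+2$. A *content* is a bit together with a data word of length $L$.

A *block* is a sequence of $N$ contents, with bits $b_0,\dots,b_{N-1}$. It has two registers, $b_1\cdots b_m$ and $b_{m+1}\cdots b_{2m}$, and $b_0\oplus b_{N-1}$ selects one of them. The block *decodes* to the cell of $S'$ formed by the selected register and the concatenated data. We write $\mathrm{dec}$ for blockwise decoding.

A *branching program* is a finite acyclic graph with two sinks $\top$ and $\bot$, in which every other node tests one input bit and has a successor for each value. A node is *true* on an input if the path from it ends in $\top$.

A *checker* for $S'$ is a branching program $\Pi$ whose input $\beta$ consists of two blocks. It has distinct non-sink *entry nodes* with the following meanings.

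- The node $\mathit{stop}$ is true iff $\mathrm{dec}(\beta)$ is forbidden in $S'$.
- For $0\le j<2N-1$ and $\delta\in\{0,1\}$, let $\beta'$ be obtained by flipping the bit of content $j$, and also that of content $j+1$ if $\delta=1$. The node $\mathit{flip}^{j,\delta}$ is true iff $\mathrm{dec}(\beta)$ and $\mathrm{dec}(\beta')$ are equal or form an equation of $S'$.

By symmetry, $\mathit{flip}^{j,\delta}$ is true on $\beta$ iff it is true on $\beta'$.

**The system $\mathrm{Sim}(\Pi)$.** This system has width $L$. A control letter consists of a bit, a *counter* modulo $6N$, and a *mark*. The bit and the data form the content of the cell. The marks are the symbols occurring in the following *segments*, where $q$ ranges over the nodes of $\Pi$:

- an *idle* mark $\circ_j$, for $0\le j<N$;
- a *lock* $\triangleright_0\cdots\triangleright_{j-1}\lambda_j$, for $0\le j<2N$;
- a *window* $\triangleright_0\cdots\triangleright_{j-1}\,q_j\,\triangleleft_{j+1}\cdots\triangleleft_{2N-1}$, for $0\le j<2N$.

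A sequence of marks is *well formed* if it is a concatenation of segments whose subscripts increase by one modulo $N$ throughout. A pair of cells is forbidden in three cases: its marks are not a factor of a well-formed sequence, its counters are not consecutive, or it contains a mark $\bot_j$ or $\mathit{stop}_j$.

The equations are listed below and apply in both directions. They never change counters or data, and only (E6) changes bits. An equation between single cells stands for all the equations obtained by adding the same cell to both sides, on the left or on the right.

- **(E1)** $\circ_0=\lambda_0$.
- **(E2)** $\lambda_j\,\circ_{(j+1)\bmod N}=\triangleright_j\,\lambda_{j+1}$, for $j<2N-1$.
- **(E3)** $\lambda_{2N-1}=\top_{2N-1}$.
- **(E4)** $q_j\,\triangleleft_{j+1}=\triangleright_j\,q_{j+1}$, for $j<2N-1$.
- **(E5)** $q_j=q'_j$, if $q$ tests the bit or a data bit of content $j$, and $q'$ is its successor for the value in this cell.
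- **(E6)** In a pair marked $q_j\,\triangleleft_{j+1}$ with $q=\mathit{flip}^{j,\delta}$, the first bit is flipped, and so is the second if $\delta=1$.

We use the following observation twice.

$(\ast)$ A lock can be made idle by (E2) and (E1). In a window, (E4) and (E5) let the node run to its sink. If this sink is $\top$, the window can then be made idle by (E4), (E3), (E2) and (E1). None of these steps changes a content.

A word is *clean* if its marks are repetitions of $\circ_0\cdots\circ_{N-1}$ and its counters are consecutive.

**Lemma 2** *A clean word $W$ is alive in $\mathrm{Sim}(\Pi)$ iff $\mathrm{dec}(W)$ is alive in $S'$.*

*Proof:* Call a word *sound* if:

- its length is a multiple of $N$ and its counters are consecutive;
- its marks are well formed and begin with subscript $0$;
- the node of each window is true on the contents of that window.

Clean words are sound. In a sound word, each window covers exactly two blocks.

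Every equation preserves soundness in both directions. Equations (E1)–(E3) exchange idle marks, locks and windows with node $\top$. Equations (E4) and (E5) act inside one window and preserve the truth of its node. So does (E6), by the symmetry noted above. Only (E6) can change the decoded word, and since its node is true, the change is an equation of $S'$.

Thus every word congruent to $W$ is sound and decodes to a word congruent to $\mathrm{dec}(W)$. A sound word contains a forbidden pair only if it contains a true node $\mathit{stop}$, and then its decoding contains a forbidden pair. So if $\mathrm{dec}(W)$ is alive, $W$ is alive.

Conversely, read $(\ast)$ backwards. Two adjacent idle blocks can be turned into a window carrying any true node at any position. So any flip whose node is true can be performed between clean words.

To reproduce an equation of $S'$, write the two new control letters into the unselected registers, one bit at a time. These flips do not change the decoding, so their nodes are true. Then use $\mathit{flip}^{N-1,1}$, which switches both selections at once.

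If $\mathrm{dec}(W)$ is dead, we reach in this way a clean word in which two adjacent blocks decode to a forbidden pair. There we can introduce the node $\mathit{stop}$, so $W$ is dead. □

A word has *period* $P\ge1$ if any two of its letters at distance $P$ are equal.

**Lemma 3** *Let $W$ be alive in $\mathrm{Sim}(\Pi)$. By deleting at most $2N$ cells at each end, one obtains a sequence of blocks $V$ such that $\mathrm{dec}(V)$ is alive in $S'$. If $W$ has a period $P<|W|$, then $6N$ divides $P$ and $\mathrm{dec}(V)$ has period $P/N$.*

*Proof:* Since $W$ has no forbidden pair, its marks obey the following constraints.

- A mark $\triangleright_j$ can only be followed by $\triangleright_{j+1}$, $\lambda_{j+1}$ or some $q_{j+1}$.
- For $j<2N-1$, the marks $q_j$ and $\triangleleft_j$ can only be followed by $\triangleleft_{j+1}$.
- Any other mark, with subscript $j$, ends a segment. The next mark starts a segment and has subscript $(j+1)\bmod N$.

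Hence any $2N$ consecutive cells include one with subscript $0$, and each such cell starts a segment. Let $V$ extend from the first such cell up to, but excluding, the last one. If there is none, let $V$ be empty. Then $V$ is a concatenation of segments and its length is a multiple of $N$.

As $V$ is alive, no node in it runs to $\bot$. By $(\ast)$, $V$ is congruent to a clean word with the same contents. Lemma 2 shows that $\mathrm{dec}(V)$ is alive.

If $P<|W|$ is a period, the counters force $6N$ to divide $P$. Blocks of $V$ at distance $P$ are then equal. □

**A tower of systems.** Let $M$ enumerate $\mathcal F$. We use deterministic machines with a read-only binary input tape and one work tape over a fixed alphabet. Numbers are written in binary.

For such a machine $U$ and integers $m,L$, we define a branching program $\Pi(U,m,L)$. Its input consists of two blocks, each with $2m+2$ contents of data length $L$. Put $s=\lceil\log_2m\rceil^2$. The nodes are the sinks, the entry nodes, and the pairs $(C,t)$, where $C$ is a configuration of $U$ with $s$ work cells and $t<2^s$.

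- An entry node leads, for both values of the first input bit, to $(C,0)$. Here $C$ is the initial configuration with $m$, $L$ and the name of the entry node on the work tape.
- A node $(C,t)$ tests the scanned input bit and leads to $(C',t+1)$, where $C'$ is the next configuration. It leads instead to $\top$ if $C$ accepts, and to $\bot$ if $C$ rejects or the step would exceed the input, the work cells or the clock.

The clock makes this graph acyclic, whatever $U$ does.

Suppose $L\le m^3$. The control letters of $\mathrm{Sim}(\Pi(U,m^2,L))$ can be written with fixed-width fields in $O(|U|+\log^2m)$ bits. For $m$ large in terms of $|U|$, we pad these codes to $m$ bits. Let $S(U,m,L)$ be the resulting system, with control letters $\{0,1\}^m$ and width $L$, in which we also forbid:

- every pair containing a control letter that is not a code;
- every pair whose data contain a word that $M$ outputs within $\lfloor\log_2m\rfloor$ steps.

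**Lemma 4** *From $M$ one can compute $U$ and $m_0\ge3$ such that, whenever $m\ge m_0$ and $(2m+2)L\le m^3$, the program $\Pi(U,m,L)$ is a checker for $S(U,m,(2m+2)L)$.*

*Proof:* Consider the following task. The work tape holds $m$, $L$, the name of an entry node, and descriptions of $U$ and $M$. The input is $\beta$. One must decide whether this entry node ought to be true on $\beta$ in a checker for $S(U,m,(2m+2)L)$.

A fixed, always halting machine $G$ solves this task in space $O(|U|+|M|+\log m)$. Indeed, any bit of $\mathrm{dec}(\beta)$ or $\mathrm{dec}(\beta')$ can be read using a constant number of pointers into $\beta$. The equations and forbidden pairs then require only the following operations:

- checking formats and comparing fields or data, symbol by symbol;
- arithmetic on counters, subscripts and input positions, which have $O(\log m)$ bits;
- checking that one node is the successor of another;
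- running $M$ for $\lfloor\log_2m\rfloor$ steps and searching the data for its outputs.

The successor check compares a node with an initial configuration, or verifies a clock increment and one step of $U$ against its transition table. This is also done symbol by symbol. In particular, $G$ never runs $U$.

By Kleene's recursion theorem, we can compute a machine $U$ that appends its own description and that of $M$ to its work tape, and then behaves as $G$. The extra space used by the first phase depends only on $M$.

So $U$ solves the task in space $c_M+c\log m$, with computable constants. It halts, hence never repeats a configuration, and its input has length polynomial in $m$. Its running time is therefore at most $2^{c'_M+c'\log m}$, again with computable constants.

Choose $m_0$ so that, for $m\ge m_0$, these bounds are below $s$ and $2^s$ and the codes fit into $m$ bits. Then no computation starting from an entry node is cut off, and each entry node has the required value. □

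Now set
$$m_{k+1}=m_k^2,\qquad N_k=2m_k+2,\qquad L_0=1,\qquad L_{k+1}=N_{k+1}L_k .$$
Since $2m^2+2\le m^3$ for $m\ge3$, induction gives $L_k\le m_k^3$. Let $S_k=S(U,m_k,L_k)$. By Lemma 4, $\Pi_{k+1}=\Pi(U,m_{k+1},L_k)$ is a checker for $S_{k+1}$.

Let $\mathcal F_k$ be the set of words that $M$ outputs within $\lfloor\log_2m_k\rfloor$ steps. Equations preserve data and turn codes into codes. So a word of length at least two is alive in $S_k$ exactly when it consists of codes, it is alive in $\mathrm{Sim}(\Pi_{k+1})$, and no two adjacent cells have data containing a word of $\mathcal F_k$. We show that $S_0$ has the three required properties.

(1) Take a factor of length $L_k$ of a word of $X_{\mathcal F}$. It is the data of a single cell of $S_k$, which is alive. Any alive word of $S_{i+1}$ with this data is the decoding of a clean word. That word is alive in $S_i$, by Lemma 2 and because its data avoid $\mathcal F$. Descending to $S_0$ and taking factors proves the claim.

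(2) Choose $k$ with $u\in\mathcal F_k$ and $|u|\le L_k$, and let $D=L_k+2(L_1+\dots+L_k)$. Suppose an alive word has data $vuv'$ with $|v|,|v'|\ge D$. Passing from $S_i$ to $S_{i+1}$ by Lemma 3 removes at most $2L_{i+1}$ data bits at each end. We reach an alive word of $S_k$ whose data contain $u$ with at least $L_k$ bits on each side. Then $u$ lies within two adjacent cells, a contradiction.

(3) Call $(n,P)$ a *repetition at level $k$* if $S_k$ has an alive word of length $n$ and period $P$ with $n\ge\max(P+1,\,2P-5)$. An alive square is a repetition at level $0$.

Given a repetition at level $k$, put $N=N_{k+1}$. Lemma 3 yields an alive word of $S_{k+1}$ with period $P'=P/N$, which is a positive multiple of $6$. Its length satisfies
$$n'\ \ge\ n/N-4\ \ge\ 2P'-5\ \ge\ P'+1 .$$
This is a repetition at level $k+1$ with a smaller period. An infinite descent is impossible, so there is no alive square. □

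### Proof of Proposition 4

Let $\theta$ be the Thue–Morse word: $\theta_n$ is $a$ or $b$ according to whether $n$ has an even or odd number of binary ones. It is cube-free, each of its factors recurs with bounded gaps, and it has more than $n$ factors of each length $n$ [1].

Call $bbabb$ the *marker*. Since $\theta_{2i}\ne\theta_{2i+1}$, every occurrence of $bb$ in $\theta$ starts at an odd position. So the marker is not a factor of $\theta$.

We have $\theta_{19}\cdots\theta_{28}=babbaabbab$. By bounded gaps, every factor of $\theta$ extends, by boundedly many letters on each side, to a factor beginning with $babbaa$ and ending with $aabbab$. By the pigeonhole principle, arbitrarily many factors of one length have the same two extension lengths.

We can therefore find distinct words $s_c$, for $c\in\Gamma$, of a common length at least $4$, such that each begins and ends with $aa$ and $babb\,s_c\,bbab$ is a factor of $\theta$. Put $\kappa(c)=bbabb\,s_c$, and let $\ell$ be its length.

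Call a word *legal* if it is a factor of some $\kappa(w)$. A factor of $\kappa(w)$ that does not contain the initial marker of any code word is a factor of some $babb\,s_c\,bbab$, hence of $\theta$. In particular, the marker occurs in $\kappa(w)$ only at the beginnings of code words.

Call a word *bad* if it is $\kappa(cd)$ for a forbidden pair $cd$, or if it is illegal and has length at most $\ell+5$. The presentation $\mathcal P$ contains $\kappa(cd)=\kappa(c'd')$ for each equation $cd=c'd'$, and $u=uu$ for each bad word $u$. No word with a bad factor is thin.

(1) If $w$ is dead, then $\kappa(w)$ is congruent to a word with a bad factor, so it is not thin.

Let $w$ be alive. Both $\kappa(w)$ and $a\kappa(w)$ are legal, and every occurrence of a word $\kappa(cd)$ in them is aligned with the code words. So they have no bad factor, and the only applicable equations are the images of those applicable to $w$. The same holds for every word of $[w]$. This gives the stated classes, which are finite because $E$ preserves length.

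(2) In a thin word $W$, all factors of length at most $\ell+5$ are legal. It follows that:

- every factor of length $\ell+4$ contains a marker;
- every factor of length $\ell$ that begins with a marker is a code word;
- successive markers are exactly $\ell$ apart, and a marker is followed by another whenever $W$ is long enough to contain it.

If $W$ has a marker, the first one starts among its first $\ell$ letters. Cutting code words from there gives $W=u\,\kappa(w)\,v$ with $|u|,|v|<\ell$. The factor $\kappa(w)$ is thin, so $w$ is alive. If $W$ has no marker, then $|W|<\ell+4$, and we split it in the middle and take $w$ empty.

(3) Suppose that $W$ is a thin cube of length $3P>0$.

If $W$ has no marker, it is short enough to be legal. It is then a factor of $\theta$, which is impossible.

If $W$ has a marker and $P\le3$, then $P=3$, since the marker has neither period $1$ nor period $2$. So $W$ is a legal word of length $9$ without the factor $aa$. It has at least two letters on one side of the marker, and in a legal word these two letters are $aa$. This is a contradiction.

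If $W$ has a marker and $P\ge4$, the marker can be shifted by $P$ to the left or to the right inside $W$. So $\ell$ divides $P$. In the decomposition of (2), $|u|+|v|$ is then a multiple of $\ell$ smaller than $2\ell$. Hence $w$ has period $P/\ell$ and length at least $3P/\ell-1\ge2P/\ell$. It contains an alive square, a contradiction. □

### Proof of Theorem 2

We ignore atoms whose predicates do not occur in $\mathcal R$.

**The tree of bags.** Given a fact $F$, we define a tree whose nodes are called *bags*. The terms of the root are the constants of $F$.

A child of a bag $v$ is a pair $(R,\vec t)$, where $R$ has existential variables and $\vec t$ assigns terms of $v$ to its frontier. Unless $v$ is the root, $\vec t$ must contain a term born at $v$. The terms of this child are those of $\vec t$ and the nulls $f^R_z(\vec t)$, which are *born* there.

The tuple $\vec t$ determines the parent: it is the deepest bag at which a term of $\vec t$ is born, or the root if there is none. By induction, each null is born in at most one bag, and the bags containing a given term form a connected subtree.

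Every atom in a derivation from $F$ has all its terms in one bag. Indeed, suppose that the guard of an application lies in a bag. Then so do its whole body and its frontier tuple $\vec t$. If the rule has no existential variable, the head lies there too. Otherwise the head lies in the child $(R,\vec t)$ of the highest bag containing $\vec t$. We say that the application *creates* this child. All applications that create the same bag have the same rule and the same head.

**Lemma 5** *If some fact has an infinite unblocked (resp. stable) derivation, then so does a fact whose number of constants is at most the maximal arity.*

*Proof:* Fix such a derivation from $F$, with result $I$. Call the children of the root *top bags*. An application is *under* a top bag $v$ if its guard contains a null born in the subtree of $v$. Its constants are then terms of $v$. An application whose guard has no null is *ground*. By guardedness and induction, the constants of any derived atom occur together in an atom of $F$.

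For $\alpha\in F$, let $\mathcal A_\alpha$ be the least set of applications of the derivation that contains:

- all ground applications over the constants of $\alpha$;
- all applications under a top bag $v$, whenever it contains one that creates $v$.

An application under $v$ is preceded by one that creates $v$. So every application belongs to some $\mathcal A_\alpha$, and we can choose $\alpha$ with $\mathcal A_\alpha$ infinite. Its applications use only constants of $\alpha$. Let $F'$ be the set of atoms of $I$ all of whose terms are constants of $\alpha$.

An atom of $I$ with a null from the subtree of a top bag $v$ is produced by an application that is under $v$ or creates $v$. Hence, once $F'$ and the head that creates $v$ are available, all applications under $v$ can be performed in their original order. The ground applications of $\mathcal A_\alpha$ have their positive bodies in $F'$. By induction on the definition of $\mathcal A_\alpha$, each of its members occurs in a finite derivation from $F'$ within $\mathcal A_\alpha$. So $\mathcal A_\alpha$ can be listed as one derivation from $F'$. Its result $I'$ is included in $I$, so it is unblocked.

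Suppose that the original derivation is stable. The sets $I$ and $I'$ agree on atoms over the constants of $\alpha$. They also agree on atoms with a null from the subtree of a top bag created by $\mathcal A_\alpha$. If an application has its guard in $I'$, all its negated atoms are of these two kinds. So if it is applicable in $I'$, it is applicable in $I$. It then occurs in the original derivation and belongs to $\mathcal A_\alpha$. Thus the new derivation is stable. □

**Upper bounds.** Up to renaming, Lemma 5 leaves doubly exponentially many facts. Fix one of them, $F$, and name the terms of each bag by their ranks in it. A child is then specified by a *direction*, namely a rule and a tuple of ranks. There are exponentially many directions, and exponentially many atoms and applications over a bag.

Label each bag with its direction, a set of atoms over it and a set of applications over it. Pad the tree with dummy nodes to obtain a fixed branching degree. Consider the following conditions.

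- **(L1)** Adjacent bags agree on the atoms and applications over their common terms. By connectedness, the labels then define a set $I$ of atoms and a set $\mathcal A$ of applications.
- **(L2)** $F\subseteq I$. Each application in $\mathcal A$ has its positive body and its head in $I$, and its negated atoms outside $I$. In the stable case, every application over a bag whose body is satisfied in this sense belongs to $\mathcal A$.
- **(L3)** Every atom of $I$ has a finite proof from $F$ using applications in $\mathcal A$.
- **(L4)** Along some infinite branch, each non-root bag has an atom in its label containing a null born there.

Conditions (L1)–(L3) say exactly that $\mathcal A$ can be listed as an unblocked, respectively stable, derivation with result $I$. The parent of a created bag is the root or is itself created. So, by König's lemma, (L4) says that this derivation is infinite.

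A two-way alternating Büchi tree automaton with exponentially many states checks these conditions. The shape of the tree, (L1), and the conditions of (L2) on bodies are local. To check a head with nulls, the automaton carries the frontier tuple up to the highest bag containing it, and enters the corresponding child. For (L4) it guesses a branch.

For (L3), it starts one copy for every atom of every label. A copy may carry its atom to any adjacent bag that contains the atom's terms. It may also do one of the following:

- stop at the root, if the atom is in $F$;
- choose an application in the current label that produces the atom from frontier terms only, and start a copy for each atom of its positive body;
- if the current bag is $(R,\vec t)$ and the atom is in the corresponding head, carry $(R,\vec t)$ through bags containing $\vec t$ to a labelled application with this rule and frontier tuple, and start a copy for each atom of its positive body.

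The states used for (L3) are non-accepting. So these computations must be finite, which expresses (L3).

By [27], emptiness of a two-way alternating parity tree automaton is decidable in time exponential in a polynomial of the numbers of states and directions, and polynomial in the size of the transition table. Our table has doubly exponential size. Trying all the facts $F$ gives the 2EXPTIME bounds in (2) and (3).

**Extracting a cycle.** A derivation that follows a dangerous cycle forever contains skolem terms of unbounded depth, so it is infinite.

Conversely, suppose that one of the automata above accepts a tree. It then accepts a tree with only finitely many distinct labelled subtrees [26, 27]. Consider the derivation $\mathcal A$ that this tree describes. On the branch given by (L4), take non-root bags $v$ and $v'$, with $v'$ strictly below $v$, whose labelled subtrees are identical. Let $\sigma$ be the induced map from the bags and terms of the first subtree to those of the second.

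Call an application in $\mathcal A$ *inner* if its frontier tuple contains a null born in the subtree of $v$. Its body and head lie in that subtree. Hence $\sigma$ maps it, together with its body and head, to another inner application in $\mathcal A$.

Let $\rho\in\mathcal A$ create $v'$. It is inner, and $\sigma(\rho)$ creates the bag $\sigma(v')$, which is strictly below $v'$. The frontier tuple of $\sigma(\rho)$ contains a null born at the parent of $\sigma(v')$. Trace this null backwards through the derivation, along transition edges and non-special edges, to an existential position of an application creating that parent. Repeat from this application, one bag at a time, until reaching an application that creates $v'$. We may replace the last one by $\rho$, which has the same rule and head.

Read forwards, this is a followed walk from an existential position $\pi$ in $\rho$ to a frontier position in the body of $\sigma(\rho)$. A special edge extends it to the position $\pi$ in $\sigma(\rho)$, giving a dangerous cycle. All applications used are inner. Their images under $\sigma,\sigma^2,\dots$ follow the same cycle, and each image starts where the previous one ends. This proves (1).

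**Lower bound.** Deciding whether a fact $D$ and a set $\Sigma$ of guarded rules entail a nullary atom $\mathit{goal}$ is 2EXPTIME-hard [8]. We may assume that $\Sigma$ is constant-free, since constants can be carried as extra arguments of all predicates. Using new predicates, add to $\Sigma$ the following rules:

- $\mathit{start}\to\exists\vec x\,D(\vec x)$, where the constants of $D$ are replaced by variables;
- $\mathit{start}\to\exists z\,n(z)$ and $n(x)\to\exists y\;e(x,y)\wedge n(y)$;
- $\mathit{goal}\to\exists z\,g(z)$ and $g(z)\wedge\mathbf{not}\,f(z)\to f(z)$;
- $q(\vec x)\to\mathit{start}$, for every predicate $q$ used so far.

If $\mathit{goal}$ is not entailed, the skolem chase from $\{\mathit{start}\}$ is an infinite stable model.

If it is entailed, every non-empty fact leads to $\mathit{start}$, then to $\mathit{goal}$, and then to $g(t)$ for a null $t$. The atom $f(t)$ can only be produced by the application that negates it, so there is no stable model. The empty fact has only the empty stable model.

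Hence all stable models of all facts are finite iff $D$ and $\Sigma$ entail $\mathit{goal}$. This completes the proof of (3). □
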